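\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{One orientation of each line suffices in the stochastic inverse problem for the exponential Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential Radon transform assigns two readings to a line, one for each orientation. We show that either reading may be discarded, line by line and in an arbitrary way, without loss of Lipschitz stability or of the minimax rates of convergence. The reason is that a suitably weighted integral of the product of the two readings dominates the squared $H^{-1/2}$ norm of the function. This holds for every constant or real analytic attenuation, and for an open dense set of $C^3$ attenuations. It also gives stable recovery from the geometric mean or the maximum of opposite views. For a choice among three readings, uniform stability can fail.
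\end{abstract}

\section{Introduction}

Let $\theta=(\cos\varphi,\sin\varphi)$, $\theta^\perp=(-\sin\varphi,\cos\varphi)$ and $\mu\in\R$. The exponential Radon transform (ERT) of a function $f$ supported in the unit disc is
\begin{equation}\label{ert}
T_\mu f(z)=\int_{\R}e^{\mu t}f(s\theta+t\theta^\perp)\,dt,\qquad z=(\theta,s)\in Z=\mathrm S^1\times[-1,1].
\end{equation}
It models single photon emission tomography (SPECT) in a uniformly attenuating body. The points $z$ and $-z=(-\theta,-s)$ describe the same line, seen from its two ends. For the classical Radon transform $R=T_0$ the two readings coincide, so it is irrelevant which of them is recorded. For $\mu\ne0$ they differ. We ask what happens when every line is read from one end only, and we have no control over which end.

The inversion formula of Tretiak and Metz \cite{TM} uses both readings, as does Novikov's formula \cite{Nov} for variable attenuation. Metz and Pan \cite{MP} used the redundancy to reduce noise. Reconstruction from a $180^\circ$ range of views was obtained by Noo and Wagner \cite{NW} and by Rullg{\aa}rd \cite{Ru1}, who also proved stability for variable attenuation \cite{Ru2}. Pan, Kao and Metz \cite{PKM} considered several angular intervals. In these works the orientation is decided by the direction of the line. The closest work to our question is that of Sidky and Pan \cite{SP}, who proposed more general ways of halving the data on the basis of a layer-stripping argument and numerical experiments. An arbitrary choice of orientations produces a Radon transform with weight $e^{\pm\mu t}$, where the sign is merely a measurable function of the line. The microlocal results of Boman and Quinto \cite{BQ} and of Frigyik, Stefanov and Uhlmann \cite{FSU} require a regular weight on an open set of lines, so they do not apply.

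In the stochastic setting, Korostel\"ev and Tsybakov \cite{KT} found the minimax rates for the Radon transform. Abhishek \cite{Ab} obtained the same rates for the ERT with a kernel estimator, and Abhishek and Arya \cite{AA} studied adaptation. The upper bounds in \cite{Ab,AA} assume that the observation points are uniform on all of $Z$, so that every line is equally likely to be read from either end.

In this article we prove that for every $\mu$ there is a smooth positive weight $W$ such that
\begin{equation}\label{main}
\int_Z W(z)\,T_\mu f(z)\,T_\mu f(-z)\,dz\ \ge\ \|f\|_{H^{-1/2}}^2
\end{equation}
for all real $f$ supported in the disc. The same is true for analytic and for generic variable attenuations. The integrand is small as soon as one of the two readings is small. Hence \eqref{main} gives a stability estimate with a single constant for all choices of orientations, and an estimator which attains the rates of \cite{Ab} even if an adversary orients the sampled lines after seeing all of them. We know of no earlier stability estimate or rate of convergence for an arbitrary choice. The weight comes from a compactness argument, so our constants are not explicit.

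Section 2 fixes the model. Section 3 proves \eqref{main}. In Section 4 we deduce stability, characterize the stable designs, and show that a third option on each line can destroy uniform stability. The estimator is constructed in Section 5, and its optimality is proved in Section 6.

\section{Mathematical set-up and notation}

Let $B$ be the open unit disc, $dz=d\varphi\,ds$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and
$$\widetilde f(\xi)=\int f(x)e^{-ix\cdot\xi}dx,\qquad \|f\|_r^2=\int\langle\xi\rangle^{2r}|\widetilde f(\xi)|^2d\xi .$$
We write $H^r_B$ for the space of real distributions supported in $\overline B$ with $\|f\|_r<\infty$, and put $X=H_B^{-1/2}$. By dilation and mollification, $C_c^\infty(B)$ is dense in $H^r_B$. We shall use that multiplication by a bounded Lipschitz function $w$ has norm at most $C(\|w\|_\infty+\|\nabla w\|_\infty)$ on $H^{-1/2}(\R^2)$. A function $W$ on $Z$ is \emph{even} if $W(-z)=W(z)$.

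\begin{definition}
For a real attenuation $a\in C^3(\overline B)$ and $x=s\theta+t\theta^\perp$, let
$$A(x,\theta)=\int_0^t a(s\theta+\tau\theta^\perp)\,d\tau,\qquad T_af(\theta,s)=\int_\R e^{A(x,\theta)}f(x)\,dt .$$
We call $a$ analytic if it is real analytic in a neighbourhood of $\overline B$.
\end{definition}

For $a\equiv\mu$ this is \eqref{ert}. In general $T_a$ is the attenuated Radon transform, up to a known positive factor depending on $z$. Since $A(x,-\theta)=-A(x,\theta)$, we have $T_af(-z)=T_{-a}f(z)$. For bounded even $W$ we set
$$Q_W(f)=\int_Z W(z)\,T_af(z)\,T_af(-z)\,dz .$$

In the stochastic problem $a$ is known, and we observe the points $z_i^*\in Z$ and the numbers
\begin{equation}\label{model}
Y_i=T_af(z_i^*)+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
\textbf{Assumption on the function (A1):} $f$ belongs to $H(\beta,L)=\{f\in H_B^\beta:\|f\|_\beta^2\le L\}$, where $\beta>1$.\\
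\textbf{Assumption on the design (A2):} The points $z_1,\dots,z_n$ are i.i.d.\ with a density $p$ on $Z$, where $0<p_0\le p\le p_1$, and $z_i^*\in\{z_i,-z_i\}$. The $n$ signs are an arbitrary, possibly randomized, function of $(z_1,\dots,z_n)$, called the \emph{orientation rule}.\\
\textbf{Assumption on the noise (A3):} The $\epsilon_i$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$, and are independent of the design $\mathcal D_n=(z_i,z_i^*)_{i\le n}$.

Assumption A2 covers i.i.d.\ points $z_i^*$ with any density $p^*$ for which $p^*(z)+p^*(-z)$ is bounded above and below: take $z_i=\pm z_i^*$ with fair random signs. Such a density may vanish on half of $Z$. We use the risks
$$\mathrm{MSE}(\hat f_n,f)=\E_f\big(\hat f_n(x_0)-f(x_0)\big)^2,\qquad \mathrm{MISE}(\hat f_n,f)=\E_f\|\hat f_n-f\|_{L^2(B)}^2,$$
where $x_0\in B$ is fixed.

\section{A positivity inequality in the deterministic setting}

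We first show that $Q_W$ is nonnegative up to a compact term when $W\ge0$. We then show that the two readings of a nonzero function cannot have a nonpositive product on almost every line. A separation argument combines these two facts.

\begin{lemma}\label{basic}
(i) The expression $\|f\|_X=\|Rf\|_{L^2(Z)}$ is a Hilbert norm on $X$ equivalent to $\|f\|_{-1/2}$. The operator $T_a:X\to L^2(Z)$ is bounded, and depends continuously in operator norm on $a\in C^3(\overline B)$.

(ii) If $a$ is smooth and $W$ is smooth and even, there is a compact self-adjoint operator $K_W$ on $X$ such that
$$Q_W(f)=\int_ZW\,(Rf)^2dz+\langle K_Wf,f\rangle_X .$$
\end{lemma}

\begin{proof}
It suffices to consider $f\in C_c^\infty(B)$. The Fourier slice theorem gives $\|Rf\|^2_{L^2}=\pi^{-1}\int|\widetilde f|^2|\xi|^{-1}d\xi$. The support condition gives $\sup_{|\xi|\le1}|\widetilde f(\xi)|\le C\|f\|_{-1/2}$, so the norms are equivalent.

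Expand a weight $w\in C^3(\overline B\times\mathrm S^1)$ as $\sum_m w_m(x)e^{im\varphi}$. Then $\|w_m\|_{C^1}\le C(1+m^2)^{-1}\|w\|_{C^3}$, and the Radon transform of $f$ with weight $w$ is $\sum_me^{im\varphi}R(w_mf)$. Its $L^2$ norm is therefore at most $C\|w\|_{C^3}\|f\|_{-1/2}$. As $a\mapsto e^A$ is continuous in $C^3$, this proves (i).

For (ii), extend $a$ and $W$ smoothly. Let $z_{xy}$ be the line through $x$ and $y$, and let $a_{xy}$ be the mean of $a$ on the segment $[x,y]$. The substitution $x=s\theta+t\theta^\perp$, $y=s\theta+t'\theta^\perp$ has Jacobian $|x-y|$, and covers each pair once for each orientation. Thus
\begin{equation}\label{kernel}
Q_W(f)=\iint W(z_{xy})\,\frac{2\cosh(|x-y|\,a_{xy})}{|x-y|}\,f(x)f(y)\,dx\,dy .
\end{equation}
Subtracting the same formula for $a=0$ leaves a kernel $k(x,y)=|x-y|\,W(z_{xy})\psi(x,y)$ with $\psi$ smooth. The gradient of $W(z_{xy})$ is $O(|x-y|^{-1})$, so $k$ is locally Lipschitz. After a cut-off outside $\overline B\times\overline B$ we have $k\in H^1(\R^4)$, and hence $\iint\langle\xi\rangle\langle\eta\rangle|\widetilde k(\xi,\eta)|^2d\xi\,d\eta<\infty$. So $k$ defines a Hilbert--Schmidt form on $H^{-1/2}$.
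\end{proof}

The next lemma compares the moments of a function along lines which are almost tangent to its support. The use of moments for local uniqueness goes back to Strichartz \cite{St}. The separation argument will need sequences of functions, so we work with values in $\ell^2$, whose norm is written $|\cdot|$.

\begin{lemma}\label{moments}
Let $F=(F_l)_{l\ge1}$ be real distributions supported in one compact subset of $\{x_2\ge0\}$, with $\sum_l\|F_l\|_{-1/2}^2<\infty$. Let $0<\delta\le1$, and define the convolutions
$$m_j(u,v)=\int_\R t^jF(u+t,v-t^2)\,dt,\qquad j\ge0 .$$
(i) Each $m_j$ is locally square integrable, and $\|m_j\|_{L^2(v<\delta^2)}\le Cj(2e\delta)^j$ for $j\geq1$.

\noindent(ii) If $0<M\le 1/(6\delta)$ and $|m_0|\le\sum_{j\ge1}M^j|m_j|$ a.e.\ on $\{v<\delta^2\}$, then $F=0$ on $\{x_2<\delta^2/4\}$.
\end{lemma}

\begin{proof}
Constants may depend on $F$ and $\delta$, but not on $j$ or $\lambda$. For $\lambda\ge1$ put
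$$F^\lambda=e^{-\lambda x_2}F,\qquad N_j(\lambda)=\|e^{-\lambda v}m_j\|_{L^2(\R^2)} .$$
Cutting off $e^{-\lambda x_2}$ smoothly in the strip $-2/\lambda<x_2<-1/\lambda$ shows that $\|F^\lambda\|_{-1/2}\le C\lambda$. At $\xi=(k,\tau)$, the Fourier transform of $e^{-\lambda v}m_j$ is $G_j\widetilde{F^\lambda}$, where
$$G_j=\int_\R t^je^{ikt-\zeta t^2}dt,\qquad\zeta=\lambda+i\tau .$$
With $\mathcal N$ a standard normal variable, we have
$$G_0=\sqrt{\pi/\zeta}\;e^{-k^2/(4\zeta)},\qquad G_j=G_0\,\E\Big(\frac{ik}{2\zeta}+\frac{\mathcal N}{\sqrt{2\zeta}}\Big)^j .$$
Let $q=|k|/(2|\zeta|)$. By Minkowski's inequality and $\E|\mathcal N|^j\le j^{j/2}$,
\begin{equation}\label{gauss}
|G_0|=\sqrt{\pi/|\zeta|}\;e^{-\lambda q^2},\qquad |G_j|\le|G_0|\,\big(q+\sqrt{j/\lambda}\big)^j .
\end{equation}
Since $\langle\xi\rangle\le2|\zeta|(1+q)$, we also have
\begin{equation}\label{order}
|\zeta|^{-1/2}e^{-\lambda q^2/4}\le C\langle\xi\rangle^{-1/2}.
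\end{equation}
In particular $N_0(\lambda)\le C\lambda$.

Suppose that $1\le j\le\delta^2\lambda$. If $q\le\delta$, then $|G_j|\le(2\delta)^j|G_0|$. If $q>\delta$, the inequality $\log y\le y^2/4$ gives
$$(q+\delta)^j\le(2\delta)^j(q/\delta)^{\delta^2\lambda}\le(2\delta)^je^{\lambda q^2/4},$$
and then \eqref{gauss} and \eqref{order} give $|G_j|\le C(2\delta)^je^{-\lambda\delta^2/2}\langle\xi\rangle^{-1/2}$. By Plancherel's theorem,
\begin{equation}\label{low}
N_j(\lambda)\le(2\delta)^j\big[N_0(\lambda)+C\lambda e^{-\lambda\delta^2/2}\big],\qquad1\le j\le\delta^2\lambda .
\end{equation}
For any $j\geq1$ we may apply \eqref{low} at $\lambda_j=j/\delta^2$. For $0\le\lambda\le\lambda_j$ this yields
\begin{equation}\label{high}
\|e^{-\lambda v}m_j\|_{L^2(v<\delta^2)}\le e^{(\lambda_j-\lambda)\delta^2}N_j(\lambda_j)\le Cj(2e\delta)^je^{-\lambda\delta^2}.
\end{equation}
The case $\lambda=0$ completes the proof of (i).

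In (ii) we have $\sum_{j\ge1}(2M\delta)^j\le\frac12$ and $2eM\delta\le e/3<1$. The region $v\ge\delta^2$ contributes at most $e^{-(\lambda-1)\delta^2}N_0(1)$ to $N_0(\lambda)$. In the region $v<\delta^2$ we use the hypothesis, together with \eqref{low} for $j\le\delta^2\lambda$ and \eqref{high} for $j>\delta^2\lambda$. We obtain $N_0(\lambda)\le\frac12N_0(\lambda)+C\lambda e^{-\lambda\delta^2/2}$, and so
$$N_0(\lambda)\le C\lambda e^{-\lambda\delta^2/2}.$$

Now fix $l$ and $\psi\in C_c^\infty((-\infty,\delta^2/4))$, and put $\Psi(\zeta)=\int\psi(y)e^{\zeta y}dy$. For every $\lambda\geq1$, the entire function $h(k)=\langle F_l,e^{-ikx_1}\psi(x_2)\rangle$ satisfies
$$h(k)=\frac1{2\pi}\int_\R\widetilde{F_l^\lambda}(k,\tau)\Psi(\zeta)\,d\tau,\qquad k\in\R .$$
Here $\int|\zeta||\Psi|^2d\tau\le\int|\zeta\Psi|^2d\tau=2\pi\|e^{\lambda y}\psi'\|_{L^2}^2\le C_\psi e^{\lambda\delta^2/2}$. For $|k|\le1$ we have $\lambda q^2\le1/4$, so that $|G_0|\ge|\zeta|^{-1/2}$. The Cauchy--Schwarz inequality now gives
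$$\int_{-1}^1|h(k)|^2dk\le C_\psi e^{\lambda\delta^2/2}N_0(\lambda)^2\longrightarrow0\qquad(\lambda\to\infty).$$
Thus $h\equiv0$. As $\psi$ and $l$ were arbitrary, (ii) follows.
\end{proof}

\begin{lemma}\label{sign}
Let $a$ be analytic, and let $f=(f_l)_{l\geq1}$ with $f_l\in X$ and $\sum_l\|f_l\|_X^2<\infty$. If
$$\sum_lT_af_l(z)\,T_af_l(-z)\le0\quad\text{for a.e. }z\in Z,$$
then $f=0$.
\end{lemma}

\begin{proof}
Extend $a$ smoothly to the plane, keeping it analytic near $\overline B$. Suppose that $f\ne0$, and let $\Delta$ be the smallest closed disc centred at the origin which contains $\operatorname{supp}f$. Its radius is positive, because no nonzero element of $X$ is supported at a point. Choose $x^*\in\partial\Delta\cap\operatorname{supp}f$. After a similarity transformation, $x^*=0$ and $\Delta=\{x_2\ge2|x|^2\}$.

Put $F(x_1,x_2)=f(x_1,x_2+x_1^2)$. It is supported in $\{x_2\ge x_1^2\}$, and Lemma \ref{moments} applies to it. The parameters $(u,v)$ of the lines
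$$\ell_{u,v}(t)=(u+t,\ v+u^2+2ut)$$
are smooth coordinates on the set of non-vertical lines, and $f(\ell_{u,v}(t))=F(u+t,v-t^2)$. On the support of this expression, $t^2+(u+t)^2\le v$. Hence in the region $v<\delta^2$ only the values $|t|<\delta$ matter, and all $m_j$ vanish there outside $U=\{|u|<2\delta,\ |v|<\delta^2\}$.

Let $b(u,v,t)$ be the signed integral of $a$ from $\ell_{u,v}(0)$ to $\ell_{u,v}(t)$, with respect to the original arc length. Up to smooth positive factors, the two readings of $f$ on $\ell_{u,v}$ are
$$g_\pm(u,v)=\int e^{\pm b(u,v,t)}F(u+t,v-t^2)\,dt .$$
This is clear for smooth $f$. It extends to distributions, since an integral of this type with a smooth weight $\omega(u,v,t)$ acts on a test function $\phi(u,v)$ by
$$\Big\langle F,\ \int(\omega\phi)(x_1-t,x_2+t^2,t)\,dt\Big\rangle .$$
For $\phi\in C_c^\infty(U)$, this expression depends only on the restriction of $\omega$ to $U\times(-2\delta,2\delta)$, and does so continuously in $C^\infty$.

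The functions $e^{\pm b}$ are holomorphic near $0\in\mathbb C^3$ and equal $1$ at $t=0$. So there is $M_0\geq1$ such that, for all small $\delta$,
$$e^{\pm b}=1+\sum_{j\ge1}c_j^\pm(u,v)t^j,\qquad|c_j^\pm|\le M_0^j,$$
with convergence in $C^\infty(U\times(-2\delta,2\delta))$. Fix such a $\delta$ with $12M_0\delta\le1$. On $U$ we then have $g_\pm=m_0+r_\pm$, where $r_\pm=\sum_{j\geq1} c_j^\pm m_j$. This series converges absolutely in $L^2(U)$ by Lemma \ref{moments}(i), and $|r_\pm|\le r:=\sum_{j\ge1}M_0^j|m_j|$.

The hypothesis says that $\langle g_+,g_-\rangle_{\ell^2}\le0$, that is, $|g_++g_-|\le|g_+-g_-|$. Therefore
$$2|m_0|\le|g_++g_-|+2r\le|r_+-r_-|+2r\le4r .$$
Lemma \ref{moments}(ii) with $M=2M_0$ shows that $f$ vanishes near $x^*$, a contradiction.
\end{proof}

\begin{definition}
Let $\mathcal A$ be the set of $a\in C^3(\overline B)$ for which there is a smooth, positive, even function $W$ on $Z$ with
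\begin{equation}\label{pos}
Q_W(f)\ge\|f\|_{-1/2}^2\qquad\text{for all }f\in X .
\end{equation}
\end{definition}

\begin{theorem}\label{positivity}
The set $\mathcal A$ contains every analytic attenuation, and is open and dense in $C^3(\overline B)$. For $a\equiv\mu$, the weight $W$ can be chosen to depend on $s$ only.
\end{theorem}

\begin{proof}
Let $a$ be analytic and suppose that $a\notin\mathcal A$. Choose smooth positive even functions $W_1=1,W_2,W_3,\dots$ which are uniformly dense among the nonnegative continuous even functions on $Z$. We identify quadratic forms on $X$ with self-adjoint operators. By Lemma \ref{basic}, $Q_{W_i}=P_i+K_i$ with $P_i\ge0$ bounded, $K_i$ compact and $P_1=I$.

For each $N$, the closed convex hull of
$$\big\{(Q_{W_1}(f),\dots,Q_{W_N}(f)):\ \|f\|_X=1\big\}$$
is a compact subset of $\R^N$. It must meet $(-\infty,0]^N$. Otherwise strict separation would give numbers $\alpha_i\ge0$ with $\inf_{\|f\|_X=1}\sum_i\alpha_iQ_{W_i}(f)>0$, and a multiple of $\sum_i\alpha_iW_i$ would satisfy \eqref{pos}. Taking a convex combination of rank one projections, we thus find an operator $D_N\ge0$ with
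$$\tr D_N=1,\qquad\tr(Q_{W_i}D_N)\le1/N\quad(i\le N).$$

The trace class is the dual of the separable space of compact operators. So, along a subsequence, $D_N$ converges weak-$*$ to a trace class operator $D\ge0$. Then $\tr(K_iD_N)\to\tr(K_iD)$. For an orthonormal basis $(e_m)$, Fatou's lemma gives
$$\tr(P_iD)=\sum_m\langle DP_i^{1/2}e_m,P_i^{1/2}e_m\rangle_X\le\liminf_N\tr(P_iD_N).$$
Hence $\tr(Q_{W_i}D)\le0$ for every $i$. Moreover $1+\tr(K_1D_N)\le1/N$, so $\tr(K_1D)\le-1$ and $D\ne0$.

Write $D=\sum_lf_l\otimes f_l$ with $\sum_l\|f_l\|_X^2<\infty$. The function $h(z)=\sum_lT_af_l(z)T_af_l(-z)$ is even and integrable, and $\int W_ih\,dz\le0$ for all $i$. Thus $h\le0$ a.e., and Lemma \ref{sign} gives $D=0$. This contradiction shows that $a\in\mathcal A$.

We pass from analytic to generic attenuations by perturbation, as in \cite{FSU}. If $W$ works for $a$, then $2W$ works for all nearby attenuations by Lemma \ref{basic}(i). So $\mathcal A$ is open, and it is dense because it contains the polynomials. For constant $a$, every rotation of $W$ satisfies \eqref{pos}, and so does their average.
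\end{proof}

\begin{remark}
A constant weight does not work for large $|\mu|$. Take $f(x)=\eta(x-y)-\eta(x+y)$, where $|y|=1/2$ and $\eta\ge0$ is a bump supported in $|x|<1/10$. The negative cross terms dominate in \eqref{kernel}, and $Q_1(f)\to-\infty$ as $|\mu|\to\infty$. We do not know whether $\mathcal A$ contains every smooth attenuation.
\end{remark}

\section{Stability from one reading per line}

Keeping one of two readings is one way of merging them into a single number. Another, long used in emission tomography, is to take their geometric mean \cite{BGH}. Theorem \ref{positivity} treats both at once.

\begin{definition}
Let $I\subset\R$ be an interval. A merging rule is a jointly measurable family of functions $\Phi_z:I^2\to\R$, $z\in Z$, such that
$$\Phi_z(y_1,y_2)-\Phi_z(y_1',y_2')\ge\min(y_1-y_1',\,y_2-y_2')\quad\text{whenever }y_1\ge y_1',\ y_2\ge y_2' .$$
If $T_af$ takes values in $I$, we write $\Phi f(z)=\Phi_z(T_af(z),T_af(-z))$.
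\end{definition}

Examples are the maximum, the minimum, and any convex combination with coefficients depending on $z$. On $I=[0,\infty)$ the geometric mean is an example too, since $\sqrt{(y_1+c)(y_2+c)}\ge\sqrt{y_1y_2}+c$ for $c\ge0$.

\begin{theorem}\label{stability}
Let $a\in\mathcal A$. There are constants $c,C>0$, depending only on $a$, with the following properties.

(i) For every bounded measurable $w\ge0$ on $Z$, with $w_*=\operatorname{ess\,inf}_z\,(w(z)+w(-z))$,
$$c\,w_*\le\inf_{0\ne f\in X}\frac{\int_Zw\,(T_af)^2dz}{\|f\|_{-1/2}^2}\le C\,w_* .$$
In particular $c\|f\|_{-1/2}^2\le\|T_af\|^2_{L^2(S)}$ for every measurable $S$ with $S\cup(-S)=Z$.

(ii) For every merging rule, and all $f,g\in X$ whose transforms take values in $I$,
$$\|f-g\|_{-1/2}\le C\|\Phi f-\Phi g\|_{L^2(Z)} .$$
\end{theorem}

\begin{proof}
For $h\in X$ let $h_\pm(z)=T_ah(\pm z)$. Let $\mathsf mh=\min(|h_+|,|h_-|)$ where $h_+h_->0$, and $\mathsf mh=0$ elsewhere. Then $h_+h_-\le(|h_+|+|h_-|)\,\mathsf mh$. By \eqref{pos}, the Cauchy--Schwarz inequality and Lemma \ref{basic}(i),
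\begin{equation}\label{minmod}
\|h\|_{-1/2}\le C\|\mathsf mh\|_{L^2(Z)} .
\end{equation}
The definition of a merging rule gives $\mathsf m(f-g)\le|\Phi f-\Phi g|$, which proves (ii). The lower bound in (i) follows from \eqref{minmod} and
$$2\int_Z w\,h_+^2\,dz=\int_Z\big(w(z)h_+^2+w(-z)h_-^2\big)dz\ge w_*\int_Z(\mathsf mh)^2dz .$$

For the upper bound, let $z_0=(\theta_0,s_0)$ with $|s_0|<1$ be such that $\pm z_0$ are Lebesgue points of $w$. Fix a nonzero $\chi\in C_c^\infty(B)$, and for small $r>0$ put
$$f_r(x)=\chi\big((x-s_0\theta_0)/r\big)\cos(x\cdot\theta_0/r^2).$$
Then $\|f_r\|_0\ge cr$ and $\|f_r\|_1\le C/r$. Since $\|f\|_0^3\le\|f\|_{-1/2}^2\|f\|_1$, we get $\|f_r\|_{-1/2}^2\ge cr^4$. The transform $T_af_r(\theta,s)$ vanishes unless $|s-s_0\theta_0\cdot\theta|\le r$. Two integrations by parts along the line bound it by $Cr(1+|\theta^\perp\cdot\theta_0|/r)^{-2}$. Hence
$$r^{-4}\,T_af_r(z)^2\le Cr^{-2}\big(1+\operatorname{dist}(z,\{\pm z_0\})/r\big)^{-4}.$$
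Letting $r\to0$, we see that the infimum in (i) is at most $C(w(z_0)+w(-z_0))$. This holds for almost every $z_0$.
\end{proof}

One might expect stability to persist whenever the attenuation is chosen line by line from a bounded set. It can fail as soon as the unattenuated reading is added to the two options $T_{\pm\mu}f$. The proof uses a staircase laminate, a device due to Faraco \cite{Fa} which Conti, Faraco and Maggi \cite{CFM} applied to disprove $L^1$ estimates.

\begin{theorem}\label{three}
If $|\mu|>\log7$, then
$$\inf_{0\ne f\in C_c^\infty(B)}\frac{\big\|\min(|T_{-\mu}f|,|T_0f|,|T_\mu f|)\big\|_{L^2(Z)}}{\|f\|_{-1/2}}=0 .$$
\end{theorem}

\begin{proof}
We may assume $\mu>0$. Let $\tau=(\log7)/\mu<1$ and $\mathbf e(t)=(e^{-\mu t},1,e^{\mu t})$. The minimum in the statement is even, so we may work on $Z_+=\{|\varphi|<\pi/2\}$. Let $V$ be the closure in $L^2(Z_+;\R^3)$ of the space of triples $(T_{-\mu}f,T_0f,T_\mu f)$ with real $f\in C_c^\infty(B)$. Let $\Omega=\{|\varphi|<1,\ s^2<1-\tau^2\}$.

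\emph{Waves.} Let $t_0\in\{-\tau,0,\tau\}$ and let $\phi\in C_c^\infty(\Omega)$ be real. Choose $\chi\in C_c^\infty(B)$ equal to $1$ at all points $s\theta+t_0\theta^\perp$ with $(\varphi,s)\in\operatorname{supp}\phi$. With $\theta_\alpha=(\cos\alpha,\sin\alpha)$, put
$$f_\lambda(x)=\frac\lambda{2\pi}\chi(x)\int_{-1}^1\phi(\alpha,x\cdot\theta_\alpha)\,e^{i\lambda(x\cdot\theta_\alpha-t_0\alpha)}d\alpha .$$
Then $T_\nu f_\lambda(\varphi,s)$ is an oscillatory integral in $(t,\alpha)$ with phase
$$s\cos(\alpha-\varphi)+t\sin(\alpha-\varphi)-t_0\alpha .$$
Since $|\alpha-\varphi|\le1+\pi/2<\pi$, the only possible critical point is $(t_0,\varphi)$. The Hessian there has determinant $-1$. For fixed $\nu$, stationary phase gives
$$T_\nu f_\lambda=e^{\nu t_0}\phi\,e^{i\lambda(s-t_0\varphi)}+O(1/\lambda)\quad\text{uniformly on }Z_+ .$$
Now let $S\subset\Omega$ be measurable, and let $P$ be a bounded real $2\pi$-periodic function of mean zero. Take real and imaginary parts above, and approximate $1_S$ by test functions and $P$ by trigonometric polynomials in $L^2$. The approximation errors are uniform in $\lambda\geq1$, so
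\begin{equation}\label{wave}
\operatorname{dist}\big(1_S\,P(\lambda(s-t_0\varphi))\,\mathbf e(t_0),\ V\big)\to0\qquad(\lambda\to\infty).
\end{equation}

\emph{Splitting.} Call a finitely supported probability measure $\kappa$ on $\R^3$ attainable if there are functions $G_m:\Omega\to\operatorname{supp}\kappa$ whose distributions under normalized area tend to $\kappa$, and whose extensions by zero satisfy $\operatorname{dist}(G_m,V)\to0$. The point mass at $0$ is attainable.

Attainability is preserved when an atom $y$ is split into two atoms on the line $y+\R\,\mathbf e(t_0)$, with the same total mass and barycentre. To see this, add to $G_m$ the function in \eqref{wave}, with $S=\{z\in\Omega:G_m(z)=y\}$, a two-valued $P$, and $\lambda$ large. By the Riemann--Lebesgue lemma, the two values occupy the required proportions of $S$ in the limit.

\emph{The staircase.} Write
$$[i,j,k]=i\,\mathbf e(-\tau)+j\,\mathbf e(0)+k\,\mathbf e(\tau)=\big(7i+j+\tfrac k7,\ \ i+j+k,\ \ \tfrac i7+j+7k\big).$$
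First split $0$ into $\pm[1,0,0]$. Then perform the following splittings and their negatives. In each row the discarded atom has a vanishing coordinate in $\R^3$, and is never split again.
$$
\begin{array}{c|c|c|c}
\text{atom}&\text{discarded atom}&\text{retained atom}&\text{retained fraction}\\ \hline
{[1,0,0]}&[1,-1,0]&[1,1,0]&1/2\\
{[1,1,0]}&[1,1,-8/49]&[1,1,1]&8/57\\ \hline
{[1,1,1]}&[1,-2,1]&[1,2,1]&3/4\\
{[1,2,1]}&[-15/49,2,1]&[2,2,1]&64/113\\
{[2,2,1]}&[2,2,-16/49]&[2,2,2]&65/114
\end{array}
$$
The last three rows double the atom $[1,1,1]$ and retain the fraction $\gamma=520/2147<1/4$ of its mass. Carrying them out $N$ times, at successive scales, gives an attainable measure $\kappa_N$. Its only atoms without a vanishing coordinate are $\pm2^N[1,1,1]$, and their total mass is at most $\gamma^N$. Consequently
$$\int\min(y_1^2,y_2^2,y_3^2)\,d\kappa_N\le9(4\gamma)^N\to0,\qquad\int y_2^2\,d\kappa_N\ge1 .$$
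The second bound is Jensen's inequality, as $y_2=\pm1$ after the first splitting. Both $\min_i|y_i|$ and $|y_2|$ are Lipschitz functions of $y$. So there are $f\in C_c^\infty(B)$ for which the numerator in the theorem is an arbitrarily small multiple of $\|T_0f\|_{L^2(Z)}$, and Lemma \ref{basic}(i) completes the proof.
\end{proof}

\begin{remark}
Some lower bound on $|\mu|$ is needed in Theorem \ref{three}, since for small $|\mu|$ the infimum is positive by Lemma \ref{basic}(i). Theorem \ref{stability} holds for every $\mu$.
\end{remark}

\section{A penalized estimator for class $H(\beta,L)$}

From now on $a\in\mathcal A$ and A1--A3 hold. Constants may depend on $a,\beta,L,\sigma,p_0,p_1$, but never on the orientation rule. For a bandwidth $0<\rho\le1$, define
\begin{equation}\label{est}
f_n^*=\operatorname*{arg\,min}_{g\in H_B^\beta}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-T_ag(z_i^*)\big)^2+\rho^{2\beta+1}\|g\|_\beta^2\Big\}.
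\end{equation}
This estimator uses neither $p$, nor the orientation rule, nor $W$. Such estimators are usually analysed through the concentration of their empirical normal operator, see e.g.\ \cite{BM}. Here that operator need not concentrate, because the orientations can be arbitrarily dependent. Instead we bound it from below by an empirical version of $Q_W$, which does not involve the orientations.

Consider two Hilbert norms on $H_B^\beta$, with squares
$$\tn g^2=\|g\|_{-1/2}^2+\rho^{2\beta+1}\|g\|_\beta^2,\qquad J_n(g)=\frac1n\sum_{i=1}^nT_ag(z_i^*)^2+\rho^{2\beta+1}\|g\|_\beta^2 .$$
The first has Fourier weight $\langle\xi\rangle^{-1}+\rho^{2\beta+1}\langle\xi\rangle^{2\beta}$. Splitting at $\langle\xi\rangle=1/\rho$ shows that this weight is at least $\rho$, and, since $\beta>1$, that its reciprocal has integral at most $C\rho^{-3}$. Therefore
\begin{equation}\label{embed}
\|g\|_{L^2}^2\le C\rho^{-1}\tn g^2,\qquad\|g\|_\infty^2+\|T_ag\|_\infty^2\le C\rho^{-3}\tn g^2 .
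\end{equation}

We need the following form of the matrix Bernstein inequality \cite[Theorem 7.3.1]{Tr}. Let $\Xi_i$ be independent, centred, self-adjoint random matrices with $\|\Xi_i\|\le b$. Suppose that $\sum_i\E\Xi_i^2$ has norm at most $v$ and trace at most $dv$. Then
\begin{equation}\label{bern}
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|>t\Big)\le8(d+1)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big),\qquad t\ge\sqrt v+b/3 .
\end{equation}
(To match the cited statement, add a rank one term to the variance to make its norm exactly $v$.) The bound does not involve the dimension. It extends to operators on a separable Hilbert space by compression to an increasing sequence of finite-dimensional subspaces.

\begin{lemma}\label{empirical}
Let $\rho=n^{-\gamma}$ with a fixed $0<\gamma<1/3$. Let $\Lambda_n$ be the supremum of $\tn g^2/J_n(g)$ over all nonzero $g\in H_B^\beta$ and all $2^n$ orientations of $z_1,\dots,z_n$. Then $\sup_n\E\Lambda_n<\infty$.
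\end{lemma}

\begin{proof}
Write $g_\pm=T_ag(\pm z)$, take $W$ from \eqref{pos}, and put
$$\Gamma_z(g)=\frac{W(z)}{p(z)}\,g_+g_--c_0(g_+^2+g_-^2).$$
By \eqref{pos} and Lemma \ref{basic}(i), we can fix $c_0>0$ so small that $\E\Gamma_{z_1}(g)\ge\frac12\|g\|_{-1/2}^2$ for all $g$. Since $W/p$ is bounded, Young's inequality gives
\begin{equation}\label{young}
\Gamma_z(g)\le C_1\min(g_+^2,g_-^2).
\end{equation}

Let $S_z$ be the self-adjoint operator of $\Gamma_z$ with respect to $\tn\cdot$. It has rank at most two, and \eqref{embed} gives $\tn{S_zg}^2\le C\rho^{-3}(g_+^2+g_-^2)$. Using \eqref{embed} again, together with Lemma \ref{basic}(i), we obtain
$$\|S_z\|\le C\rho^{-3},\qquad\|\E S_{z_1}^2\|\le C\rho^{-3},\qquad\tr\E S_{z_1}^2\le C\rho^{-6}.$$
Apply \eqref{bern} to $\Xi_i=S_{z_i}-\E S_{z_i}$ with $t=n/4$. This is allowed for large $n$, because $n\rho^3\to\infty$. Outside an event of probability at most $C\rho^{-3}e^{-cn\rho^3}$, we get
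$$\frac1n\sum_{i=1}^n\Gamma_{z_i}(g)\ge\frac12\|g\|_{-1/2}^2-\frac14\tn g^2\qquad\text{for all }g .$$
Add $\frac12\rho^{2\beta+1}\|g\|_\beta^2$ to both sides and use \eqref{young}. This gives $(C_1+\frac12)J_n(g)\ge\frac14\tn g^2$ for every choice of orientations. On the exceptional event, and for small $n$, we use the trivial bound $\Lambda_n\le2\rho^{-2\beta-1}$. Since $n\rho^3=n^{1-3\gamma}$, the quantity $\rho^{-2\beta-4}e^{-cn\rho^3}$ is bounded, and the lemma follows.
\end{proof}

\section{Minimax optimality of the estimator}

We now bound the bias and the variance of $f_n^*$. We then show that reading every line from both ends would not improve the rates.

\begin{theorem}\label{upper}
Let $a\in\mathcal A$ and let A1--A3 hold. For every orientation rule, the estimator \eqref{est} satisfies
\begin{align*}
\sup_{f\in H(\beta,L)}\mathrm{MSE}(f_n^*,f)&\le Cn^{-\frac{2\beta-2}{2\beta+1}}&&\text{if }\rho=n^{-1/(2\beta+1)},\\
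\sup_{f\in H(\beta,L)}\mathrm{MISE}(f_n^*,f)&\le Cn^{-\frac{2\beta}{2\beta+3}}&&\text{if }\rho=n^{-1/(2\beta+3)},
\end{align*}
where $C$ does not depend on $n$, on $x_0$ or on the rule.
\end{theorem}

\begin{proof}
Condition on $\mathcal D_n$, and let $J_n(\cdot,\cdot)$ be the inner product associated with $J_n$. The normal equations for \eqref{est} read
\begin{equation}\label{normal}
J_n(f_n^*-f,g)=\frac1n\sum_{i=1}^n\epsilon_iT_ag(z_i^*)-\rho^{2\beta+1}\langle f,g\rangle_\beta,\qquad g\in H_B^\beta .
\end{equation}
The conditional bias $b_n=\E_f(f_n^*\mid\mathcal D_n)-f$ therefore satisfies
$$J_n(b_n)=-\rho^{2\beta+1}\langle f,b_n\rangle_\beta\le(L\rho^{2\beta+1})^{1/2}J_n(b_n)^{1/2}.$$
Hence $\tn{b_n}^2\le\Lambda_nL\rho^{2\beta+1}$, and \eqref{embed} gives
$$\|b_n\|_\infty^2\le C\Lambda_n\rho^{2\beta-2},\qquad\|b_n\|_{L^2}^2\le C\Lambda_n\rho^{2\beta}.$$

For $x\in B$, let $k_x\in H^\beta_B$ be defined by $J_n(g,k_x)=g(x)$ for all $g$. By \eqref{embed},
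$$J_n(k_x)=\sup_{g\neq0}\frac{g(x)^2}{J_n(g)}\le C\Lambda_n\rho^{-3}.$$
Taking $g=k_x$ in \eqref{normal}, we find
$$\operatorname{Var}\big(f_n^*(x)\mid\mathcal D_n\big)=\frac{\sigma^2}{n^2}\sum_{i=1}^nT_ak_x(z_i^*)^2\le\frac{\sigma^2}nJ_n(k_x)\le\frac{C\Lambda_n}{n\rho^3}.$$
Both bandwidths satisfy the hypothesis of Lemma \ref{empirical}, as $\beta>1$. Taking expectations over the design gives
$$\mathrm{MSE}\le C\Big(\rho^{2\beta-2}+\frac1{n\rho^3}\Big),\qquad\mathrm{MISE}\le C\Big(\rho^{2\beta}+\frac1{n\rho^3}\Big),$$
and the stated bandwidths balance the two terms.
\end{proof}

The lower bounds follow the argument of \cite{KT,Ab}, which we include because our designs and attenuations are more general. As in those papers, we need one more condition.\\
\textbf{Assumption on the noise distribution (B1):} There are $I_0,v_0>0$ such that the Kullback distance between the laws of $\epsilon_1$ and $\epsilon_1+v$ is at most $I_0v^2$ for $|v|\le v_0$.

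\begin{theorem}\label{lower}
Let A1--A3 and B1 hold, and fix $x_0\in B$. There is $c>0$ such that, for all large $n$ and every orientation rule,
$$\inf_{\hat f_n}\sup_{f\in H(\beta,L)}\mathrm{MSE}(\hat f_n,f)\ge cn^{-\frac{2\beta-2}{2\beta+1}},\qquad\inf_{\hat f_n}\sup_{f\in H(\beta,L)}\mathrm{MISE}(\hat f_n,f)\ge cn^{-\frac{2\beta}{2\beta+3}} .$$
The same bounds hold if every sampled line is read from both ends, with independent errors.
\end{theorem}

\begin{proof}
Suppose that $\|T_a(f-g)\|_\infty\le v_0$. In either experiment, conditioning on the design shows that the Kullback distance between the laws of the data under $f$ and $g$ is at most $2I_0p_1n\|T_a(f-g)\|_{L^2(Z)}^2$.

Fix $\eta\in C_c^\infty(B)$ with $\eta(0)=1$. Let $\eta_{h,y}(x)=\eta((x-y)/h)$, where the disc of radius $h$ about $y$ lies in $B$. The function $T_a\eta_{h,y}$ is $O(h)$ and is supported in a set of measure $O(h)$. So $\|T_a\eta_{h,y}\|_{L^2}^2\le Ch^3$.

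For the MSE take $h=n^{-1/(2\beta+1)}$, and the two hypotheses $0$ and $c_1h^{\beta-1}\eta_{h,x_0}$. Since $\|\eta_{h,x_0}\|_\beta\le Ch^{1-\beta}$, both lie in $H(\beta,L)$ for small $c_1$. Their Kullback distance is at most $Cnh^{2\beta+1}=C$, and their values at $x_0$ differ by $c_1h^{\beta-1}$. The two-point bound \cite[Theorem 2.2]{Ts} gives the first claim.

For the MISE take $h=n^{-1/(2\beta+3)}$, and choose $M\asymp h^{-2}$ disjoint discs of radius $h$ in $B$, with centres $y_k$. For $\omega\in\{0,1\}^M$ let $f_\omega=c_1h^\beta\sum_k\omega_k\eta_{h,y_k}$. Disjointness of the supports gives $\|f_\omega\|_r\le C_rc_1h^{\beta-r}$ for integers $r\ge0$, and H\"older's inequality extends this to $r=\beta$. So $f_\omega\in H(\beta,L)$ for small $c_1$. Hypotheses which differ in one coordinate have Kullback distance at most $Cnh^{2\beta+3}=C$, and squared $L^2$ distance of order $h^{2\beta+2}$. Assouad's lemma \cite[Theorem 2.12]{Ts} bounds the risk from below by $cMh^{2\beta+2}\asymp h^{2\beta}$.
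\end{proof}

\begin{remark}
By Theorems \ref{positivity}, \ref{upper} and \ref{lower}, the minimax rates of the ERT do not depend on the orientation rule, for any value of $\mu$. One reading per line, chosen in the least favourable way, costs at most a constant factor in risk compared with both readings.
\end{remark}

\end{document}
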